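# Private Distributed Optimization Reaches Second-Order Stationary Points at the Parametric Rate Only up to Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the best possible error for finding a second-order stationary point (SOSP) under record-level differential privacy without a trusted server, in a fixed dimension $d$. There are $m\ge2$ heterogeneous clients with $n$ records each. The losses have Lipschitz values, gradients and Hessians, and the population risk has bounded range. Let $N=\sqrt m\,n\epsilon$ be large, with $\epsilon\le1$ and $0<\delta\le\epsilon^2N^{-6}$. Tao et al. (2025) gave the error bound $\tilde O((mn)^{-1/3}+N^{-2/5})$. We show that, up to logarithmic factors, the optimal error is $(mn)^{-1/2}$ plus a privacy term whose exponent depends on $d$. This term is $N^{-1}$ for $d\le3$, lies between $N^{-30/31}$ and $N^{-27/40}$ for $d=4$, and is $N^{-2/3}$ for every fixed $d\ge12$. Finding an SOSP therefore has the rate of estimating one mean exactly when $d\le3$. The lower bounds allow unlimited interaction, communication and computation. The exact exponents for $4\le d\le11$ remain open.

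## 1 Introduction

A small gradient does not rule out a saddle point, so non-convex learning algorithms are often asked for an SOSP, where the Hessian is also nearly positive semi-definite. Ganesh et al. (2023), Lowy et al. (2024) and Liu & Talwar (2024) studied this goal under differential privacy (DP) with a trusted curator. In that model, fixed dimension is the easy case. A grid of polynomial size contains an approximate SOSP, and private selection finds one at the parametric rate, meaning the rate of estimating a single mean.

Tao et al. (2025) introduced the distributed problem, in which heterogeneous clients do not trust the server. They designed their algorithm to avoid private selection, since the selection procedure they analyzed loses accuracy in this model. That analysis concerns one procedure. It leaves open whether every distributed protocol must pay more than the parametric rate, and how far their exponent $2/5$ can be raised.

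**Our Contributions.** Under Assumptions 1 and 2 below, for $m\ge2$, $\epsilon\le1$, large $N=\sqrt m\,n\epsilon$ and $0<\delta\le\epsilon^2N^{-6}$, we prove the following bounds on the minimax error. Each entry is added to $(mn)^{-1/2}$, and logarithmic factors are omitted.

| Fixed dimension | Lower bound | Upper bound |
|---|---|---|
| $d\le3$ | $N^{-1}$ | $N^{-1}$ |
| $d=4$ | $N^{-30/31}$ | $N^{-27/40}$ |
| $5\le d\le11$ | $N^{-2/(2+\kappa_d)}$, with $\kappa_d=\frac{(d-3)^2}{d^2-1}$ | $N^{-2/3}$ |
| $d\ge12$ | $N^{-2/3}$ | $N^{-2/3}$ |

**1. The Critical Dimension:** A protocol with logarithmically many rounds attains the parametric rate for $d\le3$. For $d\ge4$, the privacy term of every protocol is polynomially larger. This holds already for two clients.

**2. The Optimal Rate from Dimension Twelve:** For fixed $d\ge12$, the exponent $2/5$ can be raised to $2/3$ and no further.

**3. An Intermediate Regime:** In dimension four, the optimal exponent is neither $1$ nor $2/3$.

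Appendix A discusses related work and credits the techniques we use. The proofs are in Appendices C and D.

## 2 Preliminaries

**Notations** Positive constants $c,C$ may depend on $d$ and change between occurrences. A tilde also hides powers of $\log(mn/\delta)$. For an integer power of two $r$, let $[x]_r=r\lfloor x/r\rfloor$ coordinatewise. An *$r$-cell* is a maximal set on which $[x]_r$ is constant, and $\#_r(S)$ counts the $r$-cells meeting $S$.

**Distributed Stochastic Optimization** Client $j\in[m]$ holds $n$ independent records from an unknown distribution $\mathcal D_j$. These distributions may differ arbitrarily. The loss $f$ is public. The population risk is $F(x)=\frac1m\sum_j\mathbb E_{z\sim\mathcal D_j}f(x;z)$ for $x\in\mathbb R^d$, and $\bar F$ is the average loss over all $mn$ records. We use the assumptions of Tao et al. (2025), with their four constants set to one.

**Assumption 1.** For every $z$, the maps $f(\cdot;z)$, $\nabla f(\cdot;z)$ and $\nabla^2f(\cdot;z)$ are $1$-Lipschitz.

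**Assumption 2.** $\sup F-\inf F\le1$.

**Definition 1** ($\alpha$-SOSP). A point $x$ is an $\alpha$-SOSP of $F$ if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt\alpha\,\mathbf I_d$.

**Differential Privacy** A protocol has any finite number of rounds. Each client message depends on that client's records, its private coins and the earlier transcript. The transcript $\Pi$ includes the server's coins and determines the output.

**Definition 2** (Inter-Client Record-Level DP). A protocol is $(\epsilon,\delta)$-ICRL-DP if $\mathbb P[\Pi\in E]\le e^\epsilon\,\mathbb P[\Pi'\in E]+\delta$ for every event $E$, whenever $\Pi$ and $\Pi'$ come from inputs differing in one record of one client.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. The *minimax error* $\alpha_d^*$ is the infimum of all $\alpha$ with the following property. For every loss satisfying Assumption 1, some $(\epsilon,\delta)$-ICRL-DP protocol outputs an $\alpha$-SOSP with probability at least $2/3$ whenever Assumption 2 holds.

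## 3 Gaps in the State of the Art

**Upper Bounds** For fixed $d$, Theorem 3 of Tao et al. (2025) gives $\tilde O((mn)^{-1/3}+N^{-2/5})$. Liu & Talwar (2024) reach the privacy exponent $1/2$ with a trusted curator. Private variance reduction reaches $2/3$ for empirical risks (Arora et al., 2023; Ganesh et al., 2023; Murata & Suzuki, 2023). Lowy et al. (2024) reach exponent $1$ in fixed dimension. They use the exponential mechanism, which needs the pooled data.

**Lower Bounds** The privacy lower bounds for stationarity that we know of come from mean estimation and have exponent $1$ (Arora et al., 2023). Lower bounds for gradient queries do not apply here, since a client can evaluate its losses everywhere.

## 4 Error Rates from a Dyadic Difference Estimator

### 4.1 The Estimator

Fix a small $\alpha\ge(mn)^{-1/2}$ and let $\mathcal K=[-36/\alpha,36/\alpha]^d$. We first reduce to the empirical risk.

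**Lemma 1.** If $mn\ge C\alpha^{-2}\log(1/\alpha)$, then with probability at least $0.99$,
$$\bar F(x)\ge\bar F(0)-1-\alpha\|x\|/12\qquad\text{for all }x\in\mathcal K,\tag{1}$$
and for every $\alpha'\ge\alpha$, each $\alpha'$-SOSP of $\bar F$ in $\mathcal K$ is a $2\alpha'$-SOSP of $F$.

A *query* asks for the empirical mean of a function $q:\mathcal Z\to[-b,b]$ within a tolerance $\tau$. Its *cost* is $(b/\tau)^2$.

**Lemma 2.** An $(\epsilon,\delta)$-ICRL-DP protocol can answer $\mathrm{poly}(1/\alpha)$ adaptive queries of total cost at most $B$, all within tolerance with probability at least $0.99$, provided $N^2\ge CB\log(1/\delta)\log(1/\alpha)$.

**Lemma 3** (Dyadic Estimator). Let $q(x;z)$ be real-valued and $O(1)$-Lipschitz in $x$, and let $\alpha^2\le h\le\ell\le C/\alpha$. The empirical mean of $q$ can be estimated within $h$ on an adaptively revealed set $S$ at cost
$$\tilde O\Big(\max_{ch\le r\le2\ell}(r/h)^2\,\#_r(S)\Big)\tag{2}$$
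in either of two cases:

- $|q|\le\ell$;
- $S$ lies in a known set of diameter $O(\ell)$, and a common additive constant is allowed in the estimates.

The estimate is constant on cells of side $\Theta(h)$.

A cross-section of a box has $\#_r=O((\ell/r)^{d-1})$. Its fine scales therefore cost no more in (2) than its coarsest scale precisely when $d\le3$.

### 4.2 Algorithms and Error Rates

Lemmas 4–6 assume (1) and that all answers are within tolerance.

**Algorithm 1: Descent.** At the current point, use Lemma 3 to obtain $\hat g$ and $\hat H$ within $\alpha$ of $\nabla\bar F$ and $\nabla^2\bar F$.

1. If $\|\hat g\|>3\alpha$, move a distance $\alpha$ along $-\hat g$ and repeat.
2. Otherwise, if $\lambda_{\min}(\hat H)<-6\sqrt\alpha$, move a distance $\sqrt\alpha$ along a corresponding eigenvector $v$ with $\langle\hat g,v\rangle\le0$, and repeat.
3. Otherwise, output the current point.

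**Lemma 4.** Started at $x_0$, Algorithm 1 satisfies $\bar F\le\bar F(x_0)-\alpha s+2\alpha^{3/2}$ at arclength $s$. Running it up to length $s\ge1$ costs $\tilde O(s/\alpha^2)$, and its output is a $49\alpha$-SOSP of $\bar F$. Started at the origin, it halts within length $2/\alpha$.

**Algorithm 2: Trapping ($d\le3$).** Set $K=d\lceil\log_{3/2}\alpha^{-3/2}\rceil$ and $\beta=\alpha/(6K)$. Start with the box $\mathcal B=\mathcal K$, the point $x=0$ and the slope $a=\alpha/6$. While the longest side $\ell$ of $\mathcal B$ exceeds $72K\sqrt\alpha$, do the following.

1. Let $E_1,E_2$ be the cross-sections at one third and two thirds of that side. Estimate $\bar F$ by $\hat F$ on $E_1\cup E_2\cup\{x\}$, within $h=\beta\ell/48$ up to a common constant.
2. Call $y\in E_1\cup E_2$ *good* if $\hat F(y)\le\hat F(x)-a\|y-x\|-2h$. Let $x'$ minimize $\hat F$ over $x$ and the good points.
3. Cut $\mathcal B$ at the section farther from $x'$, and keep the part containing $x'$. Set $x\leftarrow x'$ and $a\leftarrow a+\beta$.

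Finally, query $\hat g,\hat H$ at $x$ within $\alpha$, and output a minimizer of $\|\hat g+\hat H(y-x)\|$ over $y\in\mathcal B$.

**Lemma 5.** For $d\le3$, Algorithm 2 outputs an $\tilde O(\alpha)$-SOSP of $\bar F$ at cost $\tilde O(\alpha^{-2})$, in $O(\log(1/\alpha))$ rounds.

**Algorithm 3: Sampling and Exploration ($d=4$).** Set $h=\alpha^{1/27}$ and $\Lambda=1/(\alpha h)$. Let $\hat\Psi$ be the dyadic estimate on $\mathcal K$, with accuracy $h$, of $\Psi(x)=\bar F(x)+\alpha\|x\|/2$. It is evaluated only where needed.

1. Evaluate $\hat\Psi$ at the origin and in $\lceil\Lambda^{12/7}\rceil$ uniformly random cells. Let $x_1\in\mathcal K$ attain the least value. Call a cell *low* if its value is below $\hat\Psi(x_1)$.
2. Run Algorithm 1 from $x_1$ for length $14h/\alpha$, reaching $x_2$. If it halts earlier, return its output.
3. Explore the connected component of low cells containing $x_2$, where cells are adjacent if their closures meet. Let $x_3$ minimize $\hat\Psi$ on this component.
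4. Return the output of Algorithm 1 started at $x_3$.

**Lemma 6.** For $d=4$, Algorithm 3 outputs a $49\alpha$-SOSP of $\bar F$ in $\mathcal K$. Its cost is $\tilde O(\alpha^{-80/27})$ with probability at least $0.99$.

Combining Lemmas 1 and 2 with Lemmas 4–6 gives the upper bounds. When the resulting $\alpha$ is not small they hold trivially, since every point is a $1$-SOSP.

**Theorem 1.** Under Assumptions 1 and 2, for fixed $d$,
$$\alpha_d^*=\tilde O\big((mn)^{-1/2}+N^{-e_d}\big),$$
where $e_d=1$ for $d\le3$, $e_4=27/40$, and $e_d=2/3$ for $d\ge5$.

**Remark 1.** A trusted curator attains $\tilde O((mn)^{-1/2}+(mn\epsilon)^{-1})$ in every fixed dimension. By Lemma 4 and the stopping rule of Algorithm 1, a grid of spacing $c\alpha$ in $\mathcal K$ contains a point where the score $\max\{\|\nabla\bar F\|,-\lambda_{\min}(\nabla^2\bar F)-7\sqrt\alpha\}$ is at most $5\alpha$. This score has sensitivity $2/(mn)$, so the exponential mechanism applies.

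## 5 Lower Bounds for All Private Protocols

### 5.1 What a Private Transcript Can Distinguish

Let records lie in $\{\pm1\}^P$ and have independent coordinates. Each client is then described by its mean vector. Write $\psi\in L^2$ for the square root of the transcript's density.

**Lemma 7.** Suppose $\delta\le\epsilon^2/P$. Let the client means depend on $u\in\mathbb R^P$, so that coordinate $p$ of each mean is a smooth $1$-Lipschitz function of $u_p$ with values in $[-\frac12,\frac12]$. Then, at every $u$,
$$\sum_p\|\partial\psi/\partial u_p\|^2\le\min\{4N^2,\ mnP\}.$$

Fix a smooth $1$-Lipschitz map $\mathrm{cl}:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$, and apply it coordinatewise. Let $m'=\lfloor m/2\rfloor$. Write $\psi(a,b)$ when $m'$ clients have mean $-\mathrm{cl}(a)$, another $m'$ have mean $\mathrm{cl}(b)$, and any remaining client has mean zero.

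We hide a vector $\theta$ by taking $(a,b)=(w,w+\theta)$, with an independent mask $w\sim\mathcal N(0,\lambda^2\mathbf I_P)$. Unless clipping occurs, the mask cancels in the population risk.

**Lemma 8** (Coupling Bound). Suppose $\delta\le\epsilon^2/P$. Let $(\omega,\omega')$ be exchangeable, and put $\theta=\theta(\omega)$, $\theta'=\theta(\omega')$ and $\Delta=(\theta'-\theta)_+$. Suppose that for each $p$ there is a random variable $V_p$ such that $(\omega,V_p)$ determines $\Delta_p$ and
$$\mathbb E\big[e^{\langle\Delta,\tilde\Delta\rangle/\lambda^2}\,\big|\,\omega,V_p\big]\le4,\tag{3}$$
where $\tilde\Delta$ is a conditionally independent copy of $\Delta$. Then
$$\mathbb E\|\psi(w,w+\theta)-\psi(w,w+\theta')\|\le12N\;\mathbb E\big\|\mathbb E[\Delta\mid\omega]\big\|.$$

### 5.2 The Hard Instance

Let $4\le d\le12$ and $k=d-1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^k$, and call $t$ time. The objective increases with time except inside a moving well, whose floor descends. A deep narrow well is cheap to follow. We therefore repeatedly deposit its depth in a wide flat *room* and continue with a shallow well, whose direction is expensive to learn.

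**Scales** For a large power of two $L$, choose powers of two $D_0<\dots<D_{J+1}=L$ and put $Q_j=L/D_j$.

- For $d\le11$, take $J=1$, $D_0\asymp L^{2/k}$ and $D_1\asymp L^{1-\kappa_d}$. Then $Q_1\asymp L^{\kappa_d}$.
- For $d=12$, take $\log_2D_j=\lfloor\frac23\log_2D_{j+1}\rfloor$, stopping at the first value $D_0\le32$. Then $J=O(\log\log L)$ and $Q_1\asymp L$.

Both choices satisfy $D_{j+1}\ge4D_j$. For $1\le j\le u\le J$ they also satisfy
$$D_{j+1}^2D_j\le CD_1D_{j-1}^k,\qquad D_{j+1}^2D_{u+1}^2D_{j-1}^{k-2}\le CD_1D_jD_u^k,\tag{4}$$
$$D_{j+1}\le CD_j^3,\qquad D_{j+1}^2/D_j\le CL^2/D_J.\tag{5}$$
For the first choice, use $1-\kappa_d=\frac{6k-4}{k(k+2)}>\max\{\frac13,\frac2k\}$. For the second, $k=11$ and $D_{j+1}\asymp D_j^{3/2}$, so (4) reduces to $D_j^4\le CD_j^{22/3}$ and $D_j^8\le CD_u^8$.

**Wells and Ridges** Let $\sigma(u)=140\int_0^uv^3(1-v)^3\,dv$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. The profile with center $o$ and radius $r$ is
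$$\chi_{o,r}(y)=\sigma(2-\|y-o\|/r).$$
A *move* from state $(o,r)$ to state $(o',r')$, starting at $t_0$ and lasting $\tau$, interpolates both parameters with weight $\sigma((t-t_0)/\tau)$. Unless specified, $\tau=\max\{r,r'\}$.

For a small $\eta>0$, let $\varsigma=C_0\sqrt\eta$ with $C_0$ a large constant. A function of one variable has a *ridge* at $u_0$ if its derivative near $u_0$ is $1-2\sigma(\frac12+\frac{u-u_0}\varsigma)$.

**Stages** The well has a time-dependent profile $\chi$ and depth $A(t)$. Each room $R$ has a fixed profile $\chi_R$ and depth $H_R(t)$. We define $A$ by
$$A(t)+\sum_RH_R(t)=2\int_0^t\sigma(u)\,du.\tag{6}$$
We maintain an *address* $v\in\{0,\dots,D_J-1\}^k$. A *level-$j$ stage* starts in state $(v,1)$. With $D=D_{j-1}$ and $o=[v]_D$, it proceeds as follows.

1. **Widen.** Move through $([v]_r,r)$ for $r=2,4,\dots,D$, and then to $(o,8D)$.
2. **Deposit.** Starting at time $t_0$, stay in this state for time $8D$. Create a room with profile $\chi_{o,8D}$ and depth $h\,\sigma((t-t_0)/(8D))$, where $h=A(t_0)$.
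3. **Narrow.** Redraw uniformly all binary digits of $v$ of weight less than $D$. Move through $([v]_r,r)$ for $r=D,D/2,\dots,1$.
4. **Recurse.** If $j\ge2$, perform $D_j/D_{j-1}$ stages of level $j-1$.
5. **Collect.** Starting at time $t_1$, stay at $(v,1)$ for time $D_j$. The room's depth falls as $h[1-\sigma((t-t_1)/D_j)]$.
6. **Travel.** For $r=1,2,4,\dots,D_j/2$, redraw the digit of weight $r$ in every coordinate of $v$, and move to $(v,1)$ in time $r$.

Each move, Deposit or Collect outside item 4 is a *step of level $j$*. A stage has $O(\log L)$ steps of its own level. All durations, radii and depths are deterministic.

Let $W=40D_J$. The well stays at $(0,W)$ until time $W+1$ and then moves to $(0,1)$. It next performs $Q_J$ stages of level $J$, so there are $Q_j$ stages of level $j$ in total. Suppose these end at time $t^*$ with address $v^*$. From then on the well stays fixed, and its depth is multiplied by $1-\sigma(t-t^*)$. We count this last unit of time as one more Travel step.

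Let $g'(t)=-1+2\sigma(t-W)$ between ridges at $2W-1-t^*$ and $t^*+2$. Let $\xi$ be even, with $\xi'(u)=\sigma(u-8D_J)$ for $u\ge0$ up to a ridge at $100D_J$. On the box bounded by these ridges, define
$$\Phi(t,y)=g(t)+\sum_{i=1}^k\xi(y_i)-A(t)\chi(t,y)-\sum_RH_R(t)\chi_R(y).$$
The function $g$ is symmetric about $W+\frac12$, and the well and rooms vanish near the boundary. Hence $\Phi$ extends periodically to a $C^3$ function on $\mathbb R^d$.

**Lemma 9** (Location of SOSPs). The range of $\Phi$ has length $O(JL)$. For a small constant $c$, every $c\eta$-SOSP of $\eta\Phi$ satisfies $\|y-v^*\|\le2$, modulo the period.

### 5.3 Error Rate Analysis

We now write $\Phi$ in a public dictionary. There is one *slot* for each step and one for each room. A room's slot is attached to its Deposit step. Let $r_e$ be the radius at the start of the step of slot $e$. For a slot of level $j$, put
$$\beta_e=\begin{cases}CD_{j-1}/r_e&\text{for a Narrow step},\\ CJD_{j+1}/r_e&\text{otherwise}.\end{cases}$$

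**Lemma 10** (Dictionary). There are deterministic functions $\Phi_0$ and $\phi_1,\dots,\phi_P$, with $P\le CJLD_J^k$ and the indices partitioned among the slots, such that
$$\Phi=\Phi_0-\sum_e\beta_e\phi_{p(e)}.$$
The index $p(e)$ records the centers at the endpoints of step $e$ and of the following step. For a room, it records the room's center. Each $\phi_p$ has derivatives of orders one to three bounded by $1$, and each point lies in $O(J)$ of their supports. If $\eta L\le c$, the same derivatives of $\eta\Phi_0$ are bounded by $\frac12$.

Let $\omega$ list all digit draws. Choose one of the $Q_1$ level-1 stages uniformly, and call the start of its Narrow phase the *branch*. Obtain $\omega'$ by keeping the draws before the branch and resampling the rest. The pair $(\omega,\omega')$ is exchangeable. Define $\theta(\omega)$ by $\theta_{p(e)}=\gamma\beta_e$, with all other coordinates zero.

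**Lemma 11** (Branching). Let $\lambda^{-2}=C\log L$ and $\gamma=L^{-1}(\log L)^{-a}$. For a sufficiently large constant $a$ and all large $L$, hypothesis (3) holds, and for every $\omega$,
$$\big\|\mathbb E[\Delta\mid\omega]\big\|\le\frac1{100L\sqrt{Q_1}}.$$

**Theorem 2.** Under Assumptions 1 and 2, let $m\ge2$, let $N$ exceed a constant, and let $\delta\le\epsilon^2N^{-6}$. Then $\alpha_d^*\ge c\big((mn)^{-1/2}+N^{-1}\big)$ for every $d\ge1$. Moreover,
$$\alpha_d^*=\begin{cases}\tilde\Omega\big(N^{-2/(2+\kappa_d)}\big),&4\le d\le11,\\ \tilde\Omega\big(N^{-2/3}\big),&d\ge12.\end{cases}$$

**Remark 2.** For local privacy, take $n=\epsilon=1$ and $\delta=m^{-3}$. The optimal error is then $\tilde\Theta(m^{-1/2})$ for $d\le3$ and $\tilde\Theta(m^{-1/3})$ for fixed $d\ge12$. The bound of Tao et al. (2025) is $\tilde O(m^{-1/5})$ in this case.

**Remark 3.** A public grid of polynomial size always contains an SOSP at the parametric accuracy. Theorem 2 shows that, for $d\ge4$, no distributed protocol can in general select such a point. The proof uses heterogeneous clients, and we make no such claim for identically distributed ones.

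## A Related Work

**Private Stochastic Optimization** Section 3 lists the closest rates. The exponent $2/3$ in Theorem 1 is the familiar one from private variance reduction. We include a short proof because the matching statement needs it for population SOSPs under ICRL-DP. The parametric part of Theorem 2 is a standard two-point argument, adapted to Assumption 2. Lemma 3 is a spatial form of tree aggregation (Chan et al., 2011).

**Stationary Points in Fixed Dimension** Algorithm 2 adapts the gradient-flow trapping of Bubeck & Mikulincer (2020), in the two-section form of Hollender & Zampetakis (2023). Algorithm 3 uses the random start of Aldous (1983), followed by exploration of a low component as in Ou et al. (2027).

Zhou et al. (2026) and Ou et al. (2027) prove that gradient descent is query-optimal from dimensions seven and six respectively, the latter up to logarithms. Their nested platforms and rooms are the closest constructions to Section 5.2. Ou et al. also couple two paths at a random breakpoint, an idea going back to Aaronson (2006). Those bounds count exact point queries. Here a message may depend on the whole loss function, so we must also control the amplitude and overlap of all hidden features.

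**Distributed Privacy** The privacy model follows Lowy & Razaviyayn (2023). Ullman (2018) proves lower bounds for locally private selection among unstructured candidates. Lemma 7 follows the Fisher-information arguments of Barnes et al. (2020) and Cai et al. (2024). Lemma 8 combines it with the Pythagorean inequality for protocols of Bar-Yossef et al. (2004).

## B Useful Facts

**Fact 1** (Bun & Steinke, 2016; Feldman & Zrnic, 2021). Suppose real statistics of sensitivities $b_i$ are released with Gaussian noise of variances $s_i^2$, all chosen adaptively. If $\sum_ib_i^2/(2s_i^2)\le\varrho$ on every run, the release is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

**Fact 2.** For a finite record space, the transcript's density with respect to a suitable data-independent measure is a product of factors, each depending on the data of one client. This follows by multiplying the conditional densities of the messages. The product form survives averaging over independent datasets. Also, by Cauchy–Schwarz, the total variation distance between two transcript laws is at most $\|\psi-\psi'\|$.

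**Fact 3.** The function $\sigma$ is $C^3$ and satisfies
$$\sigma'\ge2\min\{\sigma,1-\sigma\},\qquad\sigma'\le C\sigma^{3/4},\qquad|\sigma^{(i)}(u)|\le Cu^{4-i}\quad(0\le i\le3,\ 0\le u\le1).$$
The first inequality follows from convexity on $[0,\frac12]$ and symmetry. The others follow from the polynomial formula.

Consequently, on a ridge scaled by $\eta$, either the slope has magnitude at least $\eta/2$, or the second derivative is at most $-\sqrt\eta/C_0$. Such a ridge contains no $c\eta$-SOSP for small $c$. Its third derivative is $O(C_0^{-2})$.

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Apply Hoeffding's inequality to each gradient and Hessian entry on a grid of spacing $c\alpha$ in $\mathcal K$. By a union bound and Assumption 1, the gradient and Hessian of $\bar F-F$ have norm at most $\alpha/12$ throughout $\mathcal K$, with probability at least $0.99$. This gives the SOSP claim. Integrating from the origin and using Assumption 2 gives (1). ∎

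### C.2 Proof of Lemma 2

Each client sends its empirical mean plus Gaussian noise of standard deviation $6\tau\sqrt{B\log(1/\delta)}/(n\epsilon)$. The server averages the replies. The protocol stops before any query that would take the cost above $B$.

The sensitivity is $2b/n$, so Fact 1 applies with $\varrho=\epsilon^2/(18\log(1/\delta))$ and gives privacy on every input. The averaged noise has standard deviation $6\tau\sqrt{B\log(1/\delta)}/N$. A Gaussian tail bound and a union bound give accuracy. ∎

### C.3 Proof of Lemma 3

Choose powers of two $r_0\asymp h$ and $r_1\in[\ell,2\ell)$, with $r_0$ small enough that rounding to $[x]_{r_0}$ changes $q$ by at most $h/2$. Then
$$q([x]_{r_0};z)=q([x]_{r_1};z)+\sum_{r_0\le r<r_1}\big(q([x]_r;z)-q([x]_{2r};z)\big).$$
The summand at scale $r$ is $O(r)$ and depends only on the $r$-cell of $x$. Query it the first time that cell is needed, with tolerance $h/(C\log(1/\alpha))$, and store the answer.

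In the first case, query the leading term directly. In the second, subtract $q$ at a fixed reference point before querying. Either way that query is bounded by $O(\ell)$. Summing the costs over the $O(\log(1/\alpha))$ scales gives (2). ∎

### C.4 Proof of Lemma 4

After length $u\le\alpha$ of a gradient step, $\bar F$ has changed by at most $-2\alpha u+u^2/2\le-\alpha u$. After length $u\le\sqrt\alpha$ of a curvature step, it has changed by at most
$$\alpha u-\tfrac52\sqrt\alpha\,u^2+u^3/6.$$
This is at most $\alpha u$ throughout the step, and at most $-\alpha u$ at its end. The descent inequality follows.

At the output, $\|\nabla\bar F\|\le4\alpha$ and $\lambda_{\min}(\nabla^2\bar F)\ge-7\sqrt\alpha$.

Every entry of $\nabla f$ and $\nabla^2f$ is bounded by $1$ and is $1$-Lipschitz. A curve of length $s\ge1$ meets $O(s/r)$ cells of side $r\le2$. Lemma 3 with $\ell=1$ and $h=\alpha/d$ therefore gives cost $\tilde O(s/\alpha^2)$.

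For a start at the origin, (1) gives $\alpha s-2\alpha^{3/2}\le1+\alpha s/12$ while the path is in $\mathcal K$. Hence $s\le2/\alpha$, and the path never leaves $\mathcal K$. ∎

### C.5 Proof of Lemma 5

Each iteration multiplies the longest side by $2/3$. There are thus at most $K$ iterations, and $a\le\alpha/3$ throughout. We claim the invariant
$$\bar F(y)>\bar F(x)-a\|y-x\|+\alpha^{3/2}\qquad\text{for all }y\in\partial\mathcal B.\tag{7}$$
It holds initially by (1).

In each iteration, $\bar F(x')\le\bar F(x)-a\|x'-x\|$. By the triangle inequality, (7) persists on the old boundary. Suppose a point $y$ of the new face violates the updated invariant. Since $\|y-x'\|\ge\ell/6$ and $\alpha^{3/2}\le\beta\ell/12=4h$,
$$\bar F(y)\le\bar F(x')-a\|y-x'\|-4h\le\bar F(x)-a\|y-x\|-4h.$$
Then $y$ is good and $\hat F(y)<\hat F(x')$, a contradiction. This proves (7).

Next we show that $\mathcal B$ contains an $\alpha$-SOSP of $\bar F$. For the analysis only, follow a path from $x$ using exact derivatives. If the gradient norm exceeds $\alpha$, move a distance $\alpha$ against the gradient. Otherwise, if some eigenvalue is below $-\sqrt\alpha$, move a distance $\sqrt\alpha$ along its eigenvector, signed to have nonpositive slope. At arclength $s$, Taylor's theorem gives
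$$\bar F\le\bar F(x)-\alpha s/3+\alpha^{3/2}/3.$$
By (7) the path cannot reach $\partial\mathcal B$. Since $\bar F$ is bounded on $\mathcal B$, the path ends at an $\alpha$-SOSP.

The final box has diameter $\varrho=\tilde O(\sqrt\alpha)$. On it, $\hat g+\hat H(y-x)$ is within $\alpha+\alpha\varrho+\varrho^2/2$ of $\nabla\bar F(y)$. Comparing the output with the SOSP in the box shows that its gradient norm is $\tilde O(\alpha)$ and its least Hessian eigenvalue is at least $-\sqrt\alpha-\varrho$.

Finally, $\#_r(E_1\cup E_2\cup\{x\})\le C(\ell/r)^2$ for $d\le3$. By (2), each iteration costs $\tilde O(\ell^2/h^2)=\tilde O(\alpha^{-2})$ and takes one round. The last query costs $O(\alpha^{-2})$. ∎

### C.6 Proof of Lemma 6

Draw the noise for all potential queries of $\hat\Psi$ in advance. There are polynomially many, so the union bound in Lemma 2 covers them all. Then $\hat\Psi$ is a fixed function on $O(\Lambda^4)$ cells, independent of the sample in step 1.

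Among $M$ cells, the expected number with value below the best of $S$ uniform samples is at most $M/(S+1)$. By Markov's inequality, with probability at least $0.99$ there are at most $V=C\Lambda^{16/7}$ low cells.

By Lemma 4, a descent started at $x_i$ satisfies, at arclength $s$ and while it is in $\mathcal K$,
$$\hat\Psi\le\hat\Psi(x_i)+3h-\alpha s/2.\tag{8}$$
Both descents start where $\hat\Psi\le\hat\Psi(0)$, so $\Psi\le\Psi(0)+1$ along them. By (1) they stay within distance $5/\alpha$ of the origin.

If step 2 does not halt, (8) gives $\hat\Psi(x_3)\le\hat\Psi(x_2)\le\hat\Psi(x_1)-4h$. By (8) again, the last descent meets only low cells, so it stays in the explored component. Minimality of $\hat\Psi(x_3)$ then forces $s\le6h/\alpha$. Thus it halts, and the two descents cost $\tilde O(h/\alpha^3)=\tilde O(\alpha^{-80/27})$.

For the remaining costs, write $r=hu$. In step 1,
$$u^2\#_r\le Cu^2\min\{\Lambda^{12/7},(\Lambda/u)^4\}\le C\Lambda^{20/7}.$$
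Step 3 inspects a connected set of $O(V)$ cells, namely the component and its neighbors. A curve of length $O(Vh)$ visits all of them, so
$$u^2\#_r\le Cu^2\min\{V/u,(\Lambda/u)^4\}\le CV^{2/3}\Lambda^{4/3}\le C\Lambda^{20/7}.$$
Since $\Lambda^{20/7}=\alpha^{-80/27}$, Lemma 3 completes the proof. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Lemma 7

Let $\mu_j$ be the mean of client $j$. Let $S_j(\Pi)$ be the gradient of the transcript's log-density with respect to $\mu_j$, and put $I_j=\mathbb E\|S_j\|^2$.

The score of one record has coordinates $\zeta_p(z)=z_p/(1+\mu_{j,p}z_p)$. They are independent, centered, bounded by $2$, and have variance at most $4/3$. Summing over the records of client $j$,
$$S_j=\sum_i\mathbb E[\zeta(z_i)\mid\Pi],\qquad I_j=\sum_i\mathbb E\langle S_j,\zeta(z_i)\rangle.$$
Jensen's inequality gives $I_j\le4nP/3$.

Let $X=\langle S_j(\Pi),\zeta(z_i)\rangle$. Define $X'$ in the same way, but generate the transcript with $z_i$ replaced by an independent copy. Then $\mathbb EX'=0$ and $\mathbb EX'^2\le4I_j/3$. Both variables are bounded by $4nP$. Integrating the privacy inequality over tail events gives
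$$\mathbb EX_+\le e^\epsilon\mathbb EX'_++4nP\delta,\qquad\mathbb EX_-\ge e^{-\epsilon}\mathbb EX'_--4nP\delta.$$
Hence
$$\mathbb EX\le\sinh(\epsilon)\,\mathbb E|X'|+8nP\delta\le2\epsilon\sqrt{I_j}+8n\epsilon^2.$$
Summing over $i$ and solving the quadratic inequality yields $I_j\le16n^2\epsilon^2$.

For $j\ne j'$, Fact 2 shows that $\mathbb E[S_{j,p}S_{j',p}]$ is the integral of a mixed partial derivative of the density. It is therefore zero. Since $\partial\psi/\partial u_p=\frac12\psi\sum_jc_{j,p}S_{j,p}$ with $|c_{j,p}|\le1$, the sum in the lemma is at most $\frac14\sum_jI_j$. ∎

### D.2 Proof of Lemma 8

By Fact 2, $\psi(a,b)=X_aY_b$ for nonnegative functions $X_a,Y_b$ of the transcript. Integrating $(X_a-X_{a'})^2Y_bY_{b'}\ge0$ gives the Pythagorean inequality
$$\|\psi(a,b)-\psi(a,b')\|^2+\|\psi(a',b)-\psi(a',b')\|^2\le2\|\psi(a,b)-\psi(a',b')\|^2.$$
Condition on $\omega$ and put $\varphi(u)=\psi(u,u+\theta)$. Then
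$$\begin{aligned}\|\psi(w,w+\theta)-\psi(w,w+\theta+\Delta)\|&\le\sqrt2\,\|\varphi(w)-\varphi(w+\Delta)\|\\&\le\sqrt2\int_0^1\sum_p\Delta_p\|\partial_p\varphi(w+\tau\Delta)\|\,d\tau.\end{aligned}\tag{9}$$

Let $b_p^2=\mathbb E_w\|\partial_p\varphi(w)\|^2$. Lemma 7 gives $\sum_pb_p^2\le4N^2$. Given $V_p$, let $Z$ be the density of $w+\tau\Delta$ relative to the law of $w$. The Gaussian moment generating function and (3) give
$$\mathbb E_wZ^2=\mathbb E\big[e^{\tau^2\langle\Delta,\tilde\Delta\rangle/\lambda^2}\mid\omega,V_p\big]\le4.$$
By Cauchy–Schwarz, $\mathbb E[\|\partial_p\varphi(w+\tau\Delta)\|\mid\omega,V_p]\le2b_p$. Since $(\omega,V_p)$ determines $\Delta_p$, the expectation of (9) is at most
$$2\sqrt2\sum_pb_p\,\mathbb E[\Delta_p\mid\omega]\le4\sqrt2\,N\big\|\mathbb E[\Delta\mid\omega]\big\|.$$
The vector $\theta+\Delta=\max\{\theta,\theta'\}$ is symmetric in the pair. Exchangeability and the triangle inequality finish the proof, since $8\sqrt2<12$. ∎

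### D.3 Proof of Lemma 9

**Sizes.** By induction, a level-$j$ stage lasts at most $CjD_j$. Hence $t^*=O(JL)$, which bounds the range.

At the end of a level-$j$ Deposit, (6) gives $A=16D_{j-1}$. Thus $A=O(D_{j-1})$ during the following Narrow steps. A complete stage returns all the depth it deposits. Summing the durations of consecutive level-$j$ stages within one parent, or within the whole run if $j=J$, gives $A\le CjD_{j+1}$ during every level-$j$ step. By (5) and $j\le D_j$, a level-$j$ room therefore has depth
$$h\le CD_j^4.\tag{10}$$

For $W+1\le t\le t^*$ we also have $A\ge cr$, where $r\ge1$ is the current radius. During Widen this follows from the elapsed time. During Deposit it follows from $A=h(1-\sigma)+2(t-t_0)$ and $h\ge16D_{j-1}$. In all other steps, and in the initial move, the radius does not increase and $A$ does not decrease.

**Outside the main time interval.** Ridges are excluded by Fact 3. Off the ridges it suffices to prove $\|\nabla\Phi\|\ge c$.

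- If $t\le W$, then $\partial_t\Phi\le-1$.
- If $W\le t\le W+1$ and $\|y\|\le W$, then $\partial_t\Phi=g'-2\le-1$.
- If $W\le t\le W+1$ and $\|y\|>W$, then some $|y_i|\ge10D_J$. Here $|\xi'(y_i)|=1$, and the well's contribution to this partial derivative has the same sign.
- If $t\ge t^*$ and $\|y-v^*\|>2$, then $\partial_t\Phi=1$.

**The interval $W+1\le t\le t^*$.** A room is concentric with the well during its Deposit and its first Narrow move. From then until the end of its Collect, the well's support lies within distance $\sqrt kD+4D\le8D$ of the room's center. On that ball $\chi_R=1$.

The $\xi$ terms are constant on the well's support during all stages. During the initial move, they are nondecreasing along rays from its center. No term therefore cancels the well's radial derivative. With Fact 3 and $A\ge cr$, this gives
$$\|\nabla_y\Phi\|\ge A\|\nabla_y\chi\|\ge c\min\{\chi,1-\chi\}.\tag{11}$$

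During a move, the center and radius have bounded speed, so $|\partial_t\chi|\le C\|\nabla_y\chi\|$. Also $\partial_t\Phi=1-2\chi-A\partial_t\chi$. Hence
$$1=|1-2\chi|+2\min\{\chi,1-\chi\}\le|\partial_t\Phi|+C\|\nabla_y\Phi\|.\tag{12}$$
During Deposit, $\partial_t\Phi=1-2\chi$, so (12) holds again.

During Collect, $\partial_t\Phi=1-2\chi+q(\chi_R-\chi)$, where $q=h\sigma'/D_j\ge0$. By Fact 3 and (10),
$$q\le C(h^{1/4}/D_j)(h\sigma)^{3/4}\le CA,$$
because $A\ge\max\{c,h\sigma\}$. If $\chi\le\frac12$, then $\partial_t\Phi\ge1-2\chi\ge0$. If $\chi>\frac12$, then $q(\chi_R-\chi)=q(1-\chi)\le CA\|\nabla_y\chi\|$, since $r=1$. Together with (11), either case gives (12). ∎

### D.4 Proof of Lemma 10

Number the steps chronologically, and let step $e$ start at time $t_e$. Put $\nu_e(t)=\sigma((t-t_e)/r_e)$, and set $\nu_{e+1}=0$ when $e$ is the last step.

Assign $(\nu_e-\nu_{e+1})A\chi$ to step $e$, and assign $H_R\chi_R$ to room $R$. Every step lasts at least its initial radius. So the function of step $e$ is supported on that step and the first $r_{e+1}$ time units of the next. The remainder
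$$\Phi_0=g+\sum_i\xi(y_i)-(1-\nu_1)A\chi$$
is deterministic. Off the ridges its derivatives are $O(L)$, and Fact 3 handles the ridges.

On a step's slot the radius is $\Theta(r_e)$. Derivatives of order $i$ of $\chi$ and of the cutoff are therefore $O(r_e^{-i})$. By the sizes in D.3, the depth is at most a constant times $r_e\beta_e$, and its derivatives are at most a constant times $\beta_e$.

One case needs care: a shallow slot may extend one time unit into the Collect of a much deeper room. During that unit, Fact 3 and (10) bound the returned depth and its first three derivatives by $Ch/D_j^4=O(1)$, so the bounds still hold.

A room's function has derivatives $O(h/D_{j-1})$. Dividing each possible function by $\beta_e$, with a large constant in the definition of $\beta_e$, and extending periodically gives the $\phi_p$.

The initial center of a slot lies in $\mathbb Z^k\cap(r_e/8)\mathbb Z^k$. Each of its two displacements has at most $3^k$ possible values. Given the displacements and a point of the support, the initial center lies in a ball of radius $O(r_e)$. Thus $O(1)$ functions of each slot cover that point. Only $O(J)$ slots are present at any time, which proves the overlap bound.

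Finally, there are $O(JL)$ slots, each with $O(D_J^k)$ possible indices. ∎

### D.5 Proof of Lemma 11

In this proof, $\tilde O$ hides powers of $\log L$ that do not depend on $a$.

**A weighted count.** For a slot $e$ of level $j$, call $(e,u)$ *admissible* in either of two cases:

- $j\le u\le J$;
- $u=j-1$, and $e$ is a Collect step, a Travel step or a level-1 Narrow step.

We claim that
$$\sum_{(e,u)\text{ admissible}}\frac{\beta_e^2}{Q_{u+1}^2}\Big(\frac{r_e}{D_u}\Big)^k=\tilde O(1/Q_1).\tag{13}$$
There are $\tilde O(Q_j)$ slots of level $j$, all with $r_e\le8D_{j-1}$. For $u\ge j$, they contribute
$$\tilde O\Big(\frac{D_{j+1}^2D_{u+1}^2D_{j-1}^{k-2}}{LD_jD_u^k}\Big).$$
For $u=j-1$, the Collect and Travel steps have $r_e=1$ and contribute $\tilde O\big(D_{j+1}^2D_j/(LD_{j-1}^k)\big)$. Both quantities are $\tilde O(D_1/L)$ by (4). The level-1 Narrow steps have $\beta_e^2(r_e/D_0)^k=O(1)$ and contribute $\tilde O(1/Q_1)$. This proves (13).

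**The conditional mean.** Fix $\omega$ and a slot $e$. If its step starts before the branch, its index is the same under $\omega$ and $\omega'$, because the first Narrow move does not change the center. In that case $\Delta$ vanishes on this slot.

Otherwise, let $u$ be least such that the step and the branch lie in a common stage of level $u+1$. The whole run counts as the single stage of level $J+1$. Then $(e,u)$ is admissible. Each value of $u$ arises for at most a fraction $1/Q_{u+1}$ of the branches.

By the start of the step, all digits of weight less than $D_u$ have been resampled. For $u=0$ this happens at the branch. For $u\ge1$ it happens in the Travel phase of the level-$u$ stage containing the branch. The initial center is the address rounded at a scale at most $r_e$. Hence each index of slot $e$ has probability at most $(r_e/D_u)^k$.

A probability vector with this bound on its entries has Euclidean norm at most $(r_e/D_u)^{k/2}$. The restriction of $\mathbb E[\Delta\mid\omega]$ to slot $e$ therefore has norm at most
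$$\gamma\beta_e\sum_{u:\,(e,u)\text{ admissible}}Q_{u+1}^{-1}(r_e/D_u)^{k/2}.$$
Cauchy–Schwarz and (13) give $\|\mathbb E[\Delta\mid\omega]\|^2=\tilde O(\gamma^2/Q_1)$. For large $a$, this is the stated bound.

**The exponential moment.** The indices in top-level stage $s$ depend only on the draws in top-level stages $s-1$ and $s$, because each top-level Travel phase redraws the whole address. For an index $p$ in stage $s_0$, let $V_p$ consist of the branch and the draws of $\omega'$ in stages $s_0-1$ and $s_0$. Then $(\omega,V_p)$ determines $\Delta_p$.

Condition on $(\omega,V_p)$, and split $\langle\Delta,\tilde\Delta\rangle=\sum_sX_s$ by top-level stage. By (5),
$$0\le X_s\le\gamma^2\sum_{e\text{ in stage }s}\beta_e^2\le x_*,\qquad x_*=\tilde O\Big(\gamma^2\max_j\frac{D_J}{D_j}D_{j+1}^2\Big)=\tilde O(\gamma^2L^2).$$

Set aside stages $s_0-1$, $s_0$, $s_0+1$ and the stage containing the branch. Any other stage either precedes the branch, so that $X_s=0$, or has uniform addresses that are independent between the two copies. The terms with $u=J$ in (13) show that these remaining stages satisfy $\sum_s\mathbb EX_s=\tilde O(\gamma^2)$.

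The variables $X_s$ of the same parity are independent. For large $a$ and $L$, we have $2x_*/\lambda^2\le1$. Apply Cauchy–Schwarz to the two parities, and use $e^v\le1+2v$ on $[0,1]$. This gives
$$\mathbb E\,e^{\langle\Delta,\tilde\Delta\rangle/\lambda^2}\le\exp\Big(\frac{4x_*+\tilde O(\gamma^2)}{\lambda^2}\Big)\le4.\qquad∎$$

### D.6 Proof of Theorem 2

Adding unused coordinates preserves a lower bound. It therefore suffices to treat $d=1$ and $4\le d\le12$.

**The parametric bound.** Let $\xi_0$ be even with period $12$, with $\xi_0'(u)=\sigma(u-1)$ for $u\ge0$ up to a ridge at $6$. Let $g_0$ be a fixed smooth function of period $12$ such that $|g_0'|\le\frac12$, $g_0'=\frac12$ on $[-2,2]$, and $g_0=0$ for $5\le|u|\le6$. For $z\in\{\pm1\}$, set
$$f(x;z)=\eta\xi_0(x)+c_0zg_0(x).$$
Assumptions 1 and 2 hold for small $c_0$ and $\eta$.

If every client has mean $\pm\eta/c_0$, then $F=\eta(\xi_0\pm g_0)$. Modulo $12$, the $c\eta$-SOSPs lie in $[-2,-1]$ for the plus sign and in $[1,2]$ for the minus sign. A successful protocol therefore produces transcript laws at total variation distance at least $1/3$.

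By Lemma 7 with $P=1$, that distance is at most $C\eta\min\{N,\sqrt{mn}\}$. Taking $\eta=c'/\min\{N,\sqrt{mn}\}$ with $c'$ small gives a contradiction.

**Dimensions $4\le d\le12$.** Choose a power of two $L$ with $N\le L\sqrt{Q_1}\le CN$. Then $L\asymp N^{2/(2+\kappa_d)}$ for $d\le11$, and $L\asymp N^{2/3}$ for $d=12$.

Lemma 10 gives $P\le CL^{17/3}$ in the first case and $P\le CJL^{25/3}$ in the second. In both cases $P\le N^6$ for large $N$, so $\delta\le\epsilon^2/P$.

Take $\gamma$ and $\lambda$ as in Lemma 11. For a large constant $C_1$, set
$$\eta=\frac{\gamma m'}{C_1Jm}=\tilde\Omega(1/L),\qquad f(x;z)=\eta\Phi_0(x)-\frac1{C_1J}\sum_pz_p\phi_p(x).$$
This loss does not depend on $\omega$. It satisfies Assumption 1 by Lemma 10.

All coordinates of $\theta$ and $\theta'$ are at most $1/8$. If the constant in $\lambda^{-2}$ is large, then $\|w\|_\infty\le1/8$ with probability at least $0.99$. On this event nothing is clipped, and the average of the client means in the instance $(w,w+\theta)$ is $(m'/m)\theta$. Its population risk is therefore exactly $\eta\Phi$, which satisfies Assumption 2 by Lemma 9. The same holds for $\theta'$.

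The final Travel phase follows every possible branch, so the two final addresses are independent and uniform. They are more than $4$ apart with probability $1-O(D_J^{-k})$. By Lemma 9, with probability at least $3/4$ both instances are valid and have disjoint sets of $c\eta$-SOSPs.

A protocol with error $c\eta$ must then produce transcript laws at total variation distance at least $1/3$. Fact 2 and Lemmas 8 and 11 give
$$\frac14\le\mathbb E\|\psi(w,w+\theta)-\psi(w,w+\theta')\|\le\frac{12N}{100L\sqrt{Q_1}}\le0.12,$$
a contradiction. Hence $\alpha_d^*\ge c\eta=\tilde\Omega(1/L)$. ∎
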